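\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\clip}{\mathrm{clip}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Privacy and Utility Guarantee\\ for DP-ScaffNew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-ScaffNew is a federated learning method in which clients take local gradient steps and, at random times, average clipped and noisy updates. Hou, Khirirat, Yaqub and Horv\'ath bounded its error on strongly convex problems under a fixed privacy budget. We give a short proof of this bound. Communication leaves the difference between a client's model and its scaled control variate unchanged, so all the randomness of an iteration enters the Lyapunov function through one inner product. Evaluating that inner product gives an exact one-step identity, and the bound follows. We also prove privacy directly. With the noise normalized as in the original proof, we recover the original inequality with the same constants. For noise of a given variance per coordinate we obtain an additional dimension factor. Examples show that this factor, and two other corrections to the printed statement, are necessary.
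\end{abstract}

\section{Introduction}

When data cannot be gathered in one place, a model must be trained by exchanging messages. Each message costs bandwidth and reveals something about its sender.

\paragraph{Federated learning.}
Federated methods save messages by taking several local steps between communications. ScaffNew \citep{proxskip} communicates with probability $p$ in each iteration. A control variate at each client prevents the local steps from drifting toward that client's own minimizer.

\paragraph{Differential privacy.}
Differential privacy (DP) limits what the messages reveal \citep{dwork}. It is usually enforced by clipping each update and adding Gaussian noise. Applied to ScaffNew, this gives DP-ScaffNew.

\paragraph{Privacy-and-utility trade-off.}
The main result of \citet[Theorem~1]{hou} bounds the error of DP-ScaffNew after $T$ iterations by a geometrically decaying term plus a noise term that is linear in $T$. Their choices of the number of local steps and communication rounds come from balancing these terms.

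\paragraph{Contributions.}
This paper gives a simpler proof of that theorem.
\begin{itemize}
\item We derive the utility bound, for the full range of step-sizes and probabilities, by computing one inner product and expanding one square. The only optimization facts we import are the textbook inequalities \eqref{eq:textbook}.
\item We prove privacy with an explicit constant from the Gaussian moment generating function and Markov's inequality. The argument accounts for the random number of rounds.
\item The printed theorem needs correction in three places: the normalization of the noise, the no-clipping condition, and the privacy constant. We state the corrections and give a counterexample to the uncorrected reading of each.
\end{itemize}

\paragraph{Notations.}
Norms and inner products are Euclidean. A bold letter $\mathbf y=(y^{(1)},\dots,y^{(N)})\in\R^{Nd}$ stacks one block per client, and $\bar y=\frac1N\sum_i y^{(i)}$ is the mean of the blocks. For privacy parameters $\epsilon>0$ and $\delta\in(0,1)$, we put $\ell:=\ln(1/\delta)$. If $f$ is $\mu$-strongly convex and $L$-smooth (its gradient is $L$-Lipschitz), then $r=\nabla f(x)-\nabla f(y)$ satisfies
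\begin{equation}\label{eq:textbook}
\|r\|^2\le L\langle r,x-y\rangle
\qquad\text{and}\qquad
\langle r,x-y\rangle\ge\mu\|x-y\|^2 ;
\end{equation}
see \citet[Theorems~2.1.5 and~2.1.9]{nesterov}.

\subsection{Related Work}

\paragraph{Federated learning.}
The closest argument is the analysis of ProxSkip by \citet{proxskip}. The Lyapunov function, the noiseless inequality version of our identity \eqref{eq:identity}, and its combination with gradient contraction all come from that paper. Its proof splits on the coin, applies firm nonexpansiveness of the proximal map in the communication branch, and recombines the branches. The same route is followed by \citet{zhang} and, recently, by \citet{malinovsky}. \citet{hou} adapt it to noisy messages. They write out four squared norms, insert a fixed-point relation for the averaging operator, merge two norms by a projection identity, extract the noise twice, expand, and complete a square.

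We instead write the Lyapunov function as a conserved square plus a cross term \emph{before} splitting on the coin. The averaging operator and the completion of the square are then not needed, and the noise is handled once. The underlying geometry is classical: a vector with equal blocks is orthogonal to a vector whose blocks sum to zero. Our contribution is the shorter derivation.

Other analyses aim at more general problems or better noiseless rates. These include the primal--dual treatments of \citet{randprox} and \citet{guo}, and the modified Lyapunov function of \citet{hu}. We use none of their results.

\paragraph{Differential privacy.}
Bounding exponential moments of the privacy loss is the method of \citet{abadi}; see also \citet{mironov}. \citet{hou} quote a theorem of \citet{abadi} with the number of rounds replaced by its expectation $pT$. We apply the method itself and include the coin in the moment calculation.

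\section{DP Federated Learning Algorithm}

Client $i\in\{1,\dots,N\}$ holds a loss $f_i:\R^d\to\R$, and the goal is to find
\[
x^\star=\arg\min_{x\in\R^d}\ \frac1N\sum_{i=1}^N f_i(x).
\]

\paragraph{Local differential privacy.}
Two federated datasets are neighbors if one is obtained from the other by replacing the loss of a single client.

\begin{definition}[\citealp{dwork}]
An algorithm is $(\epsilon,\delta)$-differentially private if its output laws $P,P'$ on any two neighbors obey $P(S)\le e^\epsilon P'(S)+\delta$ for every measurable set $S$.
\end{definition}

\paragraph{DP-ScaffNew.}
Algorithm~\ref{alg} is the method of \citet{hou} with full local gradients, as in their theorem. Here $\clip(y)=y/\max(1,\|y\|/C)$. The inputs do not depend on the data, and all coins and noise vectors are independent. We regard the whole \emph{transcript} of coins and messages as released. It determines every global model $x_t$.

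\begin{algorithm}[ht]
\caption{DP-ScaffNew \citep{hou}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0^{(i)}=x_0$; $h_0^{(i)}$ with $\sum_i h_0^{(i)}=0$; $T\ge1$; $p\in(0,1]$; $\eta,C,\sigma>0$
\FOR{$t=0,\dots,T-1$, at all clients $i$}
\STATE Local step: $\hat x_{t+1}^{(i)}=x_t^{(i)}-\eta\,[\nabla f_i(x_t^{(i)})-h_t^{(i)}]$
\STATE Draw a common coin $\xi_t\sim\mathrm{Bernoulli}(p)$
\IF{$\xi_t=1$}
\STATE Send $\Delta_t^{(i)}=\clip\big(\hat x_{t+1}^{(i)}-\frac\eta p h_t^{(i)}-x_t\big)+e_t^{(i)}$, where $e_t^{(i)}\sim\mathcal N(0,\sigma^2I_d)$
\STATE $x_{t+1}^{(i)}=x_{t+1}=x_t+\frac1N\sum_j\Delta_t^{(j)}$
\ELSE
\STATE $x_{t+1}^{(i)}=\hat x_{t+1}^{(i)}$ and $x_{t+1}=x_t$
\ENDIF
\STATE Control update: $h_{t+1}^{(i)}=h_t^{(i)}+\frac p\eta\big(x_{t+1}^{(i)}-\hat x_{t+1}^{(i)}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathbf x^\star$ have all blocks equal to $x^\star$, and let $\mathbf h^\star$ have blocks $\nabla f_i(x^\star)$. Define
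\[
\psi_t:=\|\mathbf x_t-\mathbf x^\star\|^2+\frac{\eta^2}{p^2}\|\mathbf h_t-\mathbf h^\star\|^2,
\qquad
\theta:=\max(1-\mu\eta,\,1-p^2).
\]
\citet{hou} assume that clipping is never active (their Assumption~(B)) and take
\begin{equation}\label{eq:sigma}
\sigma^2=v\,\frac{C^2pT\ln(1/\delta)}{\epsilon^2}
\end{equation}
for an unspecified constant $v$. Their theorem asserts $(\epsilon,\delta)$-privacy together with
\begin{equation}\label{eq:original}
\E[\psi_T]\le\theta^T\psi_0+\frac{2p^2}{1-\theta}\cdot\frac{vC^2T\ln(1/\delta)}{\epsilon^2}.
\end{equation}
The last term equals $2p\sigma^2/(1-\theta)$. We state privacy first and utility second. Both proofs are in the appendix.

\begin{lemma}[Privacy for Algorithm~\ref{alg}]\label{lem}
For every $\epsilon>0$ and $\delta\in(0,1)$, the transcript is $(\epsilon,\delta)$-differentially private if \eqref{eq:sigma} holds with
\[
v\ge v_0:=4\Big(2+\frac\epsilon\ell\Big)\Big(1+\frac{\ell}{pT}\Big).
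\]
In particular, $v=24$ suffices whenever $\epsilon\le\ln(1/\delta)\le pT$.
\end{lemma}

For $\delta=10^{-5}$, the last condition holds as soon as $\epsilon\le11$ and at least $12$ rounds are expected.

\begin{theorem}[Utility for Algorithm~\ref{alg}]\label{thm}
Let every $f_i$ be $\mu$-strongly convex and $L$-smooth, let $0<\eta\le1/L$ and $0<p\le1$, and suppose that clipping is never active. Allow the stacked noise $\mathbf e_t$ to have any fixed centered law with finite variance, and put $s^2:=N\,\E\|\bar e_t\|^2$. Then, for all $T\ge1$,
\begin{equation}\label{eq:main}
\E[\psi_T]\le\theta^T\psi_0+\frac{2p\,s^2}{1-\theta}.
\end{equation}
With $\sigma^2$ given by \eqref{eq:sigma}, this has two consequences.
\begin{enumerate}
\item[(a)] If $\E\|\mathbf e_t\|^2\le\sigma^2$, as in the proof of \citet{hou}, then \eqref{eq:original} holds exactly as written.
\item[(b)] If the $e_t^{(i)}$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors and $v\ge v_0$, then the algorithm is $(\epsilon,\delta)$-differentially private and \eqref{eq:original} holds with $dv$ in place of $v$.
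\end{enumerate}
Without the assumption on clipping, the same bounds hold for $\E[\psi_T\mathbf 1_G]$, where $G$ is the event that no message is clipped during the run.
\end{theorem}

The last sentence is useful because Gaussian noise is unbounded, so one cannot in general expect $\Pr(G)=1$. Like the original theorem, ours makes no utility claim for runs in which clipping occurs.

\paragraph{Optimal values of $\eta,p,T$.}
The tuning rule of \citet[Corollary~1]{hou} carries over. Suppose that $\mu<L$ and $\psi_0>0$, and take $\eta=1/L$ and $p=\sqrt{\mu/L}$. The bound in (b) becomes $e^{-\gamma T}\psi_0+BT$, with $\gamma=-\ln(1-\mu/L)$ and $B=2dvC^2\ell/\epsilon^2$. For fixed $v$, this convex function of the real variable $T$ is smallest at $T^\star=\gamma^{-1}\ln(\gamma\psi_0/B)$.

\section{Evaluation on Quadratic Examples}

The following examples explain where our statements differ from the printed ones. They play no part in the proofs. Throughout, $N=1$, $x_0=h_0=0$, $\eta=1$ and $f_1(x)=\frac12\|x-c\|^2$, so that $\mu=L=1$. The noise is $\mathcal N(0,\sigma^2I_d)$, calibrated by \eqref{eq:sigma}.

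\paragraph{Observation 1.}
\emph{The factor $d$ in Theorem~\ref{thm}(b) is necessary, and \eqref{eq:main} can be an equality.}

Take $c=0$ and $p=T=1$, so that $\theta=\psi_0=0$. Nothing is clipped, and $x_1=h_1=e_0$. Thus $\E[\psi_1]=2d\sigma^2$. This equals the right side of \eqref{eq:main}, whereas the right side of \eqref{eq:original} is $2\sigma^2$.

\paragraph{Observation 2.}
\emph{The no-clipping condition must concern the actual argument of $\clip$.}

The printed theorem expresses Assumption~(B) as $\|\hat x_{t+1}^{(i)}-x_t\|<C$, which omits the term $\frac\eta p h_t^{(i)}$. Run the previous example with $d=1$ and $T=2$. By induction $h_t=x_t$ and $\hat x_{t+1}=x_t$, so the printed condition always holds. However, $x_2=e_0-\clip(e_0)+e_1$, and hence
\[
\E[\psi_2]=2\sigma^2+2\,\E\big[(e_0-\clip(e_0))^2\big]>2\sigma^2 .
\]
This violates \eqref{eq:original}. We therefore use Assumption~(B) itself.

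\paragraph{Observation 3.}
\emph{If $v$ is to be an absolute constant, neither inequality in $\epsilon\le\ell\le pT$ can simply be dropped.}

\citet{hou} require only $\epsilon\le upT$ for a constant $u$. Fix any $u,v>0$ and take $d=T=1$, $C=2$ and $\epsilon=up$, so that $\sigma^2=4vp\ell/\epsilon^2$. Compare the neighbors $c=1$ and $c=0$. Nothing is clipped. The model $x_1$ is $0$ with probability $1-p$ and is drawn from $\mathcal N(c,\sigma^2)$ otherwise. Let $Q$ denote the upper tail of the standard Gaussian.

First fix $p<1/(8v)$ and let $\ell\to\infty$. On $S=(\frac12+2\epsilon\sigma^2,\infty)$ the density ratio $e^{(y-1/2)/\sigma^2}$ is at least $e^{2\epsilon}$. Privacy would therefore require
\[
e^{-\ell}\ge p\,(e^{2\epsilon}-e^\epsilon)\,Q\Big(2\epsilon\sigma+\frac1{2\sigma}\Big)=e^{-(8vp+o(1))\ell},
\]
which is false for large $\ell$.

Next fix $p=1$ and let $\ell\to0$. For $S=(\frac12,\infty)$, privacy would require
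\[
1-e^{-\ell}\le(1+e^\epsilon)\,Q\Big(\frac1{2\sigma}\Big)\le(1+e^\epsilon)\,e^{-\epsilon^2/(32v\ell)},
\]
which is false for small $\ell$.

\section{Conclusion}

The utility bound for DP-ScaffNew follows from the fact that communication preserves $\mathbf x-\frac\eta p\mathbf h$. This reduces the effect of the coin and the noise to one inner product, which can be evaluated exactly. A direct moment calculation supplies privacy, so neither the ProxSkip lemmas nor a composition theorem is needed.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}

It suffices to prove \eqref{eq:main} for the iteration with $\clip$ removed. Indeed, with the same coins and noise that iteration agrees with Algorithm~\ref{alg} on $G$, and $\psi_T\ge0$.

Condition on the state at time $t$, and write $\E_t$ for the conditional expectation. Let $\mathbf r$ have blocks $\nabla f_i(x_t^{(i)})-\nabla f_i(x^\star)$, and set
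\[
\mathbf a=\mathbf x_t-\mathbf x^\star,\qquad
\mathbf b=\tfrac\eta p(\mathbf h_t-\mathbf h^\star),\qquad
\mathbf w=\mathbf a-\eta\mathbf r,\qquad
q=1-p.
\]
Let $\mathbf a_+,\mathbf b_+$ be the values of $\mathbf a,\mathbf b$ at time $t+1$. The local step reads $\hat{\mathbf x}_{t+1}-\mathbf x^\star=\mathbf w+p\mathbf b$. The control update then says that, for every value of the coin and the noise,
\begin{equation}\label{eq:conserved}
\mathbf a_+-\mathbf b_+=\mathbf w-q\mathbf b .
\end{equation}
Since $\psi_{t+1}=\|\mathbf a_+-\mathbf b_+\|^2+2\langle\mathbf a_+,\mathbf b_+\rangle$, only the inner product remains to be computed.
\begin{itemize}
\item If $\xi_t=0$, it equals $\langle\mathbf w+p\mathbf b,\mathbf b\rangle$.
\item If $\xi_t=1$, every block of $\mathbf a_+$ equals $\bar w-q\bar b+\bar e_t$, by the averaging step and $\sum_i\nabla f_i(x^\star)=0$. By \eqref{eq:conserved}, the blocks of $\mathbf b_+$ have mean $\bar e_t$. The inner product is thus $N\langle\bar w-q\bar b+\bar e_t,\bar e_t\rangle$, which has expectation $s^2$.
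\end{itemize}
Using $q^2+2pq=1-p^2$, we obtain
\begin{equation}\label{eq:identity}
\begin{aligned}
\E_t[\psi_{t+1}]&=\|\mathbf w-q\mathbf b\|^2+2q\langle\mathbf w+p\mathbf b,\mathbf b\rangle+2ps^2\\
&=\|\mathbf w\|^2+(1-p^2)\|\mathbf b\|^2+2ps^2 .
\end{aligned}
\end{equation}
By \eqref{eq:textbook}, summed over the clients, and $\eta L\le1$,
\[
\|\mathbf w\|^2\le\|\mathbf a\|^2-\eta(2-\eta L)\langle\mathbf r,\mathbf a\rangle\le(1-\mu\eta)\|\mathbf a\|^2 .
\]
Hence $\E[\psi_{t+1}]\le\theta\,\E[\psi_t]+2ps^2$, and summing the geometric series gives \eqref{eq:main}.

In case (a), $s^2\le\E\|\mathbf e_t\|^2\le\sigma^2$ by the Cauchy--Schwarz inequality. In case (b), $s^2=d\sigma^2$, and privacy is Lemma~\ref{lem}, proved next. \qed

\subsection{Proof of Lemma~\ref{lem}}

Let $P,P'$ be the laws of the transcript on two neighbors. Write $Z=\ln(dP/dP')=\sum_{t<T}Z_t$, where $Z_t$ is the log-likelihood ratio of iteration $t$ given the earlier transcript. All expectations are under $P$. Put $\lambda=2\ell/\epsilon$.

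Fix the transcript before iteration $t$. If $\xi_t=0$, then $Z_t=0$. If $\xi_t=1$, the stacked message has law $\mathcal N(\mathbf m,\sigma^2I)$ under $P$ and $\mathcal N(\mathbf m',\sigma^2I)$ under $P'$. A client's state is determined by the earlier transcript and its own loss. So $\mathbf m$ and $\mathbf m'$ differ in at most one block, and clipping gives $\rho:=\|\mathbf m-\mathbf m'\|^2/\sigma^2\le4C^2/\sigma^2$. In this case
\[
Z_t=\frac\rho2+\frac{\langle\mathbf m-\mathbf m',\mathbf e_t\rangle}{\sigma^2}\sim\mathcal N\Big(\frac\rho2,\rho\Big),
\]
so $e^{\lambda Z_t}$ has conditional mean $e^\alpha$ with $\alpha=\lambda(\lambda+1)\rho/2$.

The hypothesis $v\ge v_0$ says that $\sigma^2\ge4C^2(2\ell+\epsilon)(pT+\ell)/\epsilon^2$. Therefore
\[
\alpha\le\frac{4C^2\ell(2\ell+\epsilon)}{\epsilon^2\sigma^2}\le\frac{\ell}{pT+\ell},
\qquad\text{and so}\qquad
e^\alpha\le\frac1{1-\alpha}\le1+\frac{\ell}{pT}.
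\]
Averaging over the coin, the conditional mean of $e^{\lambda Z_t}$ is $1-p+pe^\alpha\le1+\ell/T$. The tower property gives $\E[e^{\lambda Z}]\le(1+\ell/T)^T\le e^\ell$, and Markov's inequality gives $P(Z>\epsilon)\le e^{\ell-\lambda\epsilon}=\delta$. For every measurable $S$, it follows that
\[
P(S)\le P(S\cap\{Z\le\epsilon\})+\delta\le e^\epsilon P'(S)+\delta ,
\]
as required. \qed

\end{document}
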